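# Zero-Sum Spatial-Temporal Moving Target Defense: How Far the Search for Defending Periods Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

A moving target defender must decide where to migrate and how long to wait. In the Markov Stackelberg game of Li, Shen and Zheng, the second decision is made by trying every period on a grid, which takes order $1/\epsilon$ evaluations for accuracy $\epsilon$. We study the best possible exponent of $1/\epsilon$ for zero-sum games with bounded costs and a fixed range of periods. Our lower bounds assume the Strong Exponential Time Hypothesis.

If attack times may depend on both the attack method and the configuration, the exponent $1$ is optimal, even with one attacker type. If they depend only on the method and there are $K$ types, we give an algorithm with exponent $K/(K+1)$. This is optimal for $K=1$. For every $K\ge2$ the optimal exponent is strictly above $1/2$, and it is at least $1-O(K^{-1/3})$.

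## 1 Introduction

Moving target defense (MTD) keeps an attacker uncertain by repeatedly reconfiguring a system. Migrations are costly and attacks take time, so the length of a defending period matters as much as the choice of configuration.

Li, Shen and Zheng [1] capture both decisions in a Markov Stackelberg game (MSG). Their value iteration algorithm solves a bilevel program for each state and each period on a grid. This is the only step that ignores the structure of the game. The period is a single number, and the loss from each attack is convex in it, so one might hope to replace the grid by bisection.

We examine this question in zero-sum games. There the problem for a fixed period is a linear program, so any difficulty comes from timing.

**Our contributions.** We bound the least exponent $\alpha$ for which an $\epsilon$-optimal policy can be computed in time $\epsilon^{-\alpha}\,\mathrm{poly}(\text{size},\log(1/\epsilon))$. Costs are bounded and the range of periods is fixed. The upper bounds below are unconditional. The lower bounds assume the Strong Exponential Time Hypothesis (SETH).

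| Attack time depends on | Attacker types | Lower bound | Upper bound |
|---|---|---|---|
| method | $1$ | $1/2$ | $1/2$ |
| method | $K\ge2$ | above $1/2$, and $1-O(K^{-1/3})$ | $K/(K+1)$ |
| method and configuration | one or more | $1$ | $1$ |

The middle row is our main result. It shows that the grid can be beaten for every fixed number of types, and that the possible saving in the exponent is $K^{-\Theta(1)}$. The last row shows that no saving is possible with the general attack times of [1]. All the lower bounds come from one reduction and hold for exponentially distributed attack times.

## 2 Related Work

Li and Zheng [2] introduced state-dependent periods for one zero-sum attacker, and [1] extended the model to several types and general payoffs. Both papers use a grid, and neither gives a lower bound. The survey [3] describes timing as a neglected part of MTD. Conitzer and Sandholm [4] proved that general-sum Stackelberg games with many types are NP-hard. That source of hardness is absent from zero-sum games.

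The search for a period is a linear program with one parameter in its constraint matrix. Matsui's theorem on minimizing a product of two linear forms [5] implies that such problems are NP-hard in general. Boveroux et al. [6] study their complexity and identify tractable cases. Derval et al. [7] bound the value between two parameter values using dual solutions, and they evaluate adaptive refinement experimentally. Our algorithm also interpolates dual solutions. Its worst-case bound comes from pairing an interval with a solution that may lie far away. Vavasis [8] obtained a square-root dependence on accuracy for quadratic programs with one negative eigenvalue. We know of no published result that bounds the exponent in terms of the number of attacker types.

Our reduction borrows three ideas:

- Locally nonnegative functionals come from Sherali and Adams [9].
- The $2^b\times2^b$ greater-than matrix is known to have approximate rank $O(b^3)$; see [10].
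- Our function $Q$ is modeled on the area term of a rough path [11]. Our one-dimensional gadget is modeled on the irregular vertical curves in the Heisenberg group studied by Kozhevnikov [12] and by Antonelli and Young [13].

## 3 Model

### 3.1 Markov Stackelberg Game

We use the model of [1]. There are $n$ configurations and $K$ attacker types. Type $l$ has prior probability $\pi_l$ and a set $A_l$ of methods. We treat these sets as disjoint.

Method $a$ needs a random time $\xi_{a,j}\in[0,\infty]$ to compromise configuration $j$. After that, the defender loses $C_{a,j}\in[0,1]$ and the attacker gains $R_{a,j}\in[0,1]$ per unit time. Migrating from $i$ to $j$ costs $m_{ij}\in(0,1]$.

In state $i$, a stationary policy specifies a distribution $p$ of the next configuration and a period $\tau\in[1,\bar\tau]$. Here $\bar\tau\ge2$ is a fixed rational constant. Each type sees $(p,\tau)$ and picks the method with the largest expected gain.

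Except in Section 5.5, the game is *zero-sum*, meaning that $R=C$. Write $\varphi_{a,j}(\tau)=\mathbb E(\tau-\xi_{a,j})^+$. The cost of one period is

$$c(i,p,\tau)=\ell(p,\tau)+\sum_jp_jm_{ij},\qquad \ell(p,\tau)=\sum_l\pi_l\max_{a\in A_l}\sum_jp_jC_{a,j}\varphi_{a,j}(\tau).$$

Let $\lambda^*\in[0,2]$ be the optimal long-run cost per unit time. A policy is *$\epsilon$-optimal* if its cost is at most $\lambda^*+\epsilon$ from every initial state.

### 3.2 Attacking Time

A game is *method-timed* if each $\xi_{a,j}$ is either infinite or distributed as a variable $\xi_a$ that depends only on $a$. We then set $C_{a,j}=0$ in the infinite case and write $\varphi_a$ for $\varphi_{a,j}$. The model of [2] is method-timed with one type. The experiments in [1] are method-timed with three types, although their payoffs are general-sum.

All input data are rational, and each attack time is finitely supported or exponential. By truncation and Taylor expansion, an exponential law is within total variation $\epsilon$ of a law with a rational polynomial density of degree $O(\log(1/\epsilon))$ on an interval. This replacement changes costs by $O(\epsilon)$. Our algorithms may therefore evaluate each $\varphi$ and its right derivative $\varphi'$ exactly in polynomial time.

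### 3.3 Accuracy Exponent

The *exponent* of a class of games is the infimum of all $\alpha$ such that a deterministic algorithm finds an $\epsilon$-optimal policy in time $\epsilon^{-\alpha}\,\mathrm{poly}(\text{size},\log(1/\epsilon))$. Let $\alpha_K$ be the exponent of zero-sum method-timed games with at most $K$ types.

We use one consequence of SETH [14]: for no $\eta>0$ can satisfiability of CNF formulas with $N$ variables and size $s$ be decided in time $2^{(1-\eta)N}\mathrm{poly}(s)$.

## 4 A Faster Search for Defending Periods

**Theorem 1.** *An $\epsilon$-optimal policy of a zero-sum game can be computed in time $\epsilon^{-1}\mathrm{poly}(\mathrm{size},\log(1/\epsilon))$. If the game is also method-timed and has $K$ types, time $\epsilon^{-K/(K+1)}\mathrm{poly}(\mathrm{size},\log(1/\epsilon))$ suffices.*

We first reduce the game to a few one-dimensional searches and then accelerate each search. It is enough to achieve error $O(\epsilon)$.

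### 4.1 Reduction to a Line Search

Given $\theta\in\mathbb Q^n$ and $\lambda\in[0,2]$, define

$$f(\tau)=\min_p\,[\ell(p,\tau)+\theta\cdot p]-\lambda\tau .$$

A *line search* returns a pair $(p,\tau)$ whose objective value is within $\epsilon$ of $\min f$. Each value $f(\tau)$ is given by a linear program, and $f$ is $3$-Lipschitz. A grid therefore performs a line search with $O(1/\epsilon)$ linear programs.

The first part of Theorem 1 now follows from a standard use of the ellipsoid method.

**Lemma 2.** *A $3\epsilon$-optimal policy can be computed with $\mathrm{poly}(n,\log(1/\epsilon))$ line searches and polynomial additional time.*

*Proof.* Fix $\lambda\in[0,2]$. For $h\in\mathbb R^n$, the *slack* of the action $(i,p,\tau)$ is

$$c(i,p,\tau)-\lambda\tau+p\cdot h-h_i.$$

Run one line search for each $i$, with $\theta_j=m_{ij}+h_j$. Either we find an action with slack below $-\epsilon$, or all slacks are at least $-2\epsilon$. In the second case, averaging over any recurrent class of any policy shows that $\lambda^*\ge\lambda-2\epsilon$.

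Use the actions found as cuts in the ellipsoid method [15] on $[0,3]^n$. After polynomially many steps we either obtain this lower bound on $\lambda^*$, or learn that the points of the cube giving all found actions slack at least $-\epsilon$ have volume below $\epsilon^n$.

In the latter case, let $\mathcal A$ consist of the found actions and the $n^2$ deterministic moves with period $1$. No $h$ gives all of $\mathcal A$ nonnegative slack. Indeed, the deterministic moves would force $h_i-h_j\le2$. We could then translate $h$ into $[0,2]^n$, and all of $h+[0,\epsilon]^n$ would survive the cuts.

In a finite communicating semi-Markov decision process, the optimal cost is the largest $\lambda$ for which some $h$ makes all slacks nonnegative. Linear programming finds an optimal stationary policy [16]. Hence $\mathcal A$ yields a policy of cost below $\lambda$. Bisection on $\lambda$ to precision $\epsilon$ completes the proof. ∎

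### 4.2 The Algorithm

Now let the game be method-timed. Add $\epsilon$ to every $\varphi_a$, which changes $f$ by at most $\epsilon$. Each $\varphi_a$ is then positive, nondecreasing and convex, and $\ell\le\bar\tau+1$.

Call an interval $J=[\tau_0,\tau_1]$ *tame* if $|J|\varphi_a'(\tau_1)\le\varphi_a(\tau_0)/2$ for all $a$. Bisect $[1,\bar\tau]$ until every piece is tame or has length at most $\epsilon$.

This produces few pieces. If method $a$ prevents $J$ from being tame, convexity gives $\varphi_a(\tau_0+2|J|)>\frac32\varphi_a(\tau_0)$. Since $\epsilon\le\varphi_a\le2\bar\tau+1$ on $[1,2\bar\tau]$, this happens $O(\log(1/\epsilon))$ times per method at each depth. There are thus $O(\sum_l|A_l|\log^2(1/\epsilon))$ pieces. A short piece needs only one evaluation, so it remains to search a tame piece $J$.

Solving the linear program at $\sigma\in J$ also gives optimal mixed strategies $(q_a)_{a\in A_l}$ for the types. They satisfy

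$$\sum_l\pi_l\sum_{a\in A_l}q_a\varphi_a(\sigma)(Cp)_a+\theta\cdot p-\lambda\sigma\ \ge\ f(\sigma)\qquad\text{for all }p. \tag{1}$$

We summarize these strategies by a *key* with one coordinate per type:

$$\kappa_l(\sigma)=|J|\sum_{a\in A_l}q_a\frac{\varphi_a'(\sigma)}{\varphi_a(\sigma)}+\frac{\sigma-\tau_0}{2|J|}.$$

Tameness gives $\kappa(\sigma)\in[0,1]^K$. Assume that $1/\epsilon$ is a power of two.

> **Algorithm 1: Line search on a tame interval $J$**
>
> Initially $J$ is the only live interval. For $d=0,1,\dots,\log_2(1/\epsilon)$:
>
> 1. Solve the linear program at the left endpoint of each live interval, and compute its key.
> 2. Partition $[0,1]^K$ into cubes of side $2^d\epsilon$. Among the live intervals whose keys share a cube, discard all but the rightmost.
> 3. Replace each remaining interval by its two halves.
>
> Return the best pair $(p,\sigma)$ found.

### 4.3 Theoretical Analysis

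The discarding rule is justified by the next lemma. Its error term depends on the distance to only one of the two solved periods.

**Lemma 3.** *Let $\sigma<\sigma'$ lie in a tame interval $J$, and suppose that $\|\kappa(\sigma')-\kappa(\sigma)\|_\infty\le\beta$. Then every $\tau\in[\sigma,\sigma']$ satisfies*

$$f(\tau)\ge\min\{f(\sigma),f(\sigma')\}-(\bar\tau+1)\,\beta\,\frac{\tau-\sigma}{|J|}.$$

*Proof.* Put $x=(\tau-\sigma)/|J|$ and $x'=(\sigma'-\tau)/|J|$. Let $\omega=x'/(x+x')$ and $\omega'=1-\omega$, so that $\tau=\omega\sigma+\omega'\sigma'$. With $q,q'$ the strategies at $\sigma,\sigma'$, set

$$\hat q_a=\frac{\omega q_a\varphi_a(\sigma)+\omega'q'_a\varphi_a(\sigma')}{\varphi_a(\tau)}.$$

Write $s_a=|J|\varphi_a'(\sigma)/\varphi_a(\sigma)$, and define $s_a'$ likewise at $\sigma'$. Both lie in $[0,1/2]$. A convex function lies above its tangents, so

$$\frac{\varphi_a(\sigma)}{\varphi_a(\tau)}\le\frac1{1+s_ax}\le1-s_ax+\frac{x^2}2,\qquad
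\frac{\varphi_a(\sigma')}{\varphi_a(\tau)}\le\frac1{1-s'_ax'}\le1+s'_ax'+\frac{x'^2}2 .$$

Summing over the methods of type $l$ gives

$$\sum_{a\in A_l}\hat q_a\le1+\frac{xx'}{x+x'}\bigl(\kappa_l(\sigma')-\kappa_l(\sigma)\bigr)\le1+\beta x .$$

Now average the two instances of (1) with weights $\omega,\omega'$. Since $Cp\ge0$, every $p$ satisfies

$$\omega f(\sigma)+\omega'f(\sigma')\le(1+\beta x)\,\ell(p,\tau)+\theta\cdot p-\lambda\tau .$$

Choose $p$ optimal at $\tau$ and use $\ell\le\bar\tau+1$. ∎

*Proof of Theorem 1, second part.* An interval discarded in round $d$ has length $2^{-d}|J|$. Apply Lemma 3 with $\beta=2^d\epsilon$ and with $\sigma'$ the left endpoint of the interval kept in the same cube. No point of the discarded interval improves on the returned value by more than $(\bar\tau+1)\epsilon$. The live intervals of the last round have length $\epsilon|J|$, so the Lipschitz bound covers them.

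At most $\min\{2^d,(2^d\epsilon)^{-K}\}$ intervals survive round $d$. The two terms are equal when $2^d=\epsilon^{-K/(K+1)}$, and their minimum decays geometrically on both sides of that point. Algorithm 1 therefore solves $O(\epsilon^{-K/(K+1)})$ linear programs of polynomial size. Keys are grouped by sorting. Lemma 2 completes the proof. ∎

## 5 Lower Bounds

**Theorem 4.** *Assume SETH.*

1. *$\alpha_1=1/2$.*
2. *$\alpha_K>1/2$ for every $K\ge2$.*
3. *$\alpha_K\ge1-O(K^{-1/3})$.*
4. *The class of all zero-sum games has exponent $1$. This remains true with one attacker type and with all migration costs equal.*

*In parts 1–3, the hard games use two attack-time distributions, and migration costs depend only on the destination. In every part, the attack times can be taken all deterministic or all exponential.*

In the reduction, the digits of $1/\tau$ encode a truth assignment, and the distribution $p$ encodes local statistics of those digits. The attackers know $\tau$ and punish statistics that disagree with it. Each type supplies only one free coefficient for this test. The main task is therefore to test arbitrarily many digits with a fixed number of coefficients.

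### 5.1 Comparison Gadgets

**Definition 5.** A *gadget* of dimension $k\ge0$, size $M=2^b$ and margin $\gamma\in(0,1]$ consists of vectors $u_d,v_d\in\mathbb Q^k$ and numbers $w_d\in\mathbb Q$, for $0\le d<M$. The function

$$G(d,e)=w_d-w_e+\langle u_d-u_e,v_e\rangle$$

must satisfy, for all $d\ne e$ and all $d'$,

$$\gamma\le\operatorname{sign}(d-e)\,G(d,e)\le1, \tag{G1}$$

$$\langle u_d-u_e,v_{d'}\rangle^2\le|G(d,e)|,\qquad\langle u_{d'},v_d-v_e\rangle^2\le|G(d,e)|. \tag{G2}$$

Theorem 4 rests on the next two statements, proved in Sections 5.2–5.4.

**Proposition 6.** *Fix a gadget, and put $\alpha=b/(b+\log_2(1/\gamma)+12)$. From a CNF formula with $N$ variables and size $s\ge N$, one can construct in polynomial time a zero-sum method-timed game with $k+1$ types and a number $g\ge2^{-N/\alpha}/\mathrm{poly}(s)$ such that*

- *$\lambda^*\le1/2$ if the formula is satisfiable;*
- *$\lambda^*\ge1/2+g$ otherwise.*

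*Every attack time equals $0$ or $\mu$, where $0<\mu\le1/(16s^2)$. Moreover, $C_{a,j}\in[1/4,1]$ and $m_{ij}=m_j\in(0,\mu/2]$.*

**Lemma 7.** *For every even $b\ge2$ there are gadgets of size $2^b$ with*

1. *dimension $0$ and margin $2^{-b}$;*
2. *dimension $1$ and margin $b\,2^{-b}/1200$;*
3. *dimension $O(b^3)$ and margin $1/32$.*

*Proof of Theorem 4.* In the games of Proposition 6, $c(i,p,\tau)$ does not depend on $i$. Hence $\lambda^*=\min_{p,\tau}c/\tau$, and the cost of a policy is a weighted average of the rates $c/\tau$ of its $n$ actions.

Take $\epsilon=g/8$. The best action of an $\epsilon$-optimal policy then decides satisfiability. An exponent below $\alpha$ would contradict SETH, so $\alpha_{k+1}\ge\alpha$. The three gadgets give

$$\alpha_1\ge\frac b{2b+12},\qquad
\alpha_2\ge\frac b{2b+12-\log_2(b/1200)},\qquad
\alpha_{O(b^3)}\ge\frac b{b+17}.$$

For part 1, let $b\to\infty$ and use Theorem 1. For part 2, take $b=2^{23}$. For part 3, take $b=\Theta(K^{1/3})$.

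For part 4, merge the types into one type whose methods are the profiles $\mathbf a=(a_l)_l$. For a fixed gadget there are polynomially many profiles. Let every migration cost $\mu$, and set

$$C_{\mathbf a,j}=\sum_l\pi_lC_{a_l,j},\qquad
\xi_{\mathbf a,j}=\frac{\sum_l\pi_lC_{a_l,j}\,\xi_{a_l}+\mu-m_j}{C_{\mathbf a,j}}\in(0,8\mu].$$

Then $C_{\mathbf a,j}(\tau-\xi_{\mathbf a,j})+\mu=\sum_l\pi_lC_{a_l,j}(\tau-\xi_{a_l})+m_j$, so the function $c$ is unchanged. The exponent is thus at least $b/(b+17)$ for every even $b$. It is at most $1$ by Theorem 1.

Finally, an exponential time with mean $\mu'$ has $\varphi(\tau)=\tau-\mu'+\mu'e^{-\tau/\mu'}$. Replace each positive attack time by an exponential with the same mean, and replace time $0$ by an exponential with mean $2^{-s^2}$. Every rate $c/\tau$ changes by at most $2^{-s^2}$. This is below $g/8$ for large $s$, so the reductions still apply. ∎

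### 5.2 Comparing Long Strings

Fix a gadget. Multiplying all $u_d$ and dividing all $v_d$ by a common factor, we may assume that $\|v_d\|_1\le1$. Put $B=9M$, and choose a rational $r\in[\sqrt\gamma/16,\sqrt\gamma/8]$. For strings $x\in\{0,\dots,M-1\}^L$ with $L\ge3$, define

$$X(x)=\frac12+\sum_{i=1}^LB^{-i}x_i,\qquad Y(x)=\sum_{i=1}^Lr^iu_{x_i},$$

$$Q(x)=\sum_ir^{2i}w_{x_i}-\sum_{i<j}r^{i+j}\langle u_{x_j},v_{x_i}\rangle .$$

Note that $X\in[1/2,1]$, and that $Y$ has $k$ coordinates however large $L$ is.

Let $\mathcal F$ be the span of the functions that depend on at most three digits. A linear functional $E$ on $\mathcal F$ is *locally nonnegative* if $E[F]\ge0$ for every nonnegative function $F$ of three digits. We do not require $E[1]=1$.

Such a functional respects some further inequalities:

$(*)$ *Fix positions $i\ne j$. If $F\ge0$ is a sum of terms that each depend only on $x_i$, $x_j$ and one other digit, then $E[F]\ge0$.*

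To see this, group the terms by the other digit, and subtract from each group its minimum over that digit. Each group becomes nonnegative. The subtracted minima add up to the minimum of $F$ given $(x_i,x_j)$, which is a nonnegative function of two digits.

**Lemma 8.** *Let $t\in\mathbb R$, and let $e$ be a string that minimizes $|X(e)-t|$. Put*

$$V=\sum_jr^jv_{e_j},\qquad W(x)=Q(x)-Q(e)+\langle Y(x)-Y(e),V\rangle .$$

*Then $|W|\le1$, and every locally nonnegative $E$ satisfies*

$$E[(X-t)W]\ \ge\ \delta\sum_iE[\mathbf 1(x_i\ne e_i)],\qquad\text{where }\ \delta=\frac\gamma8\Bigl(\frac{r^2}B\Bigr)^L .$$

*Proof.* Expand $W$ and group its terms by their smaller index. This gives $W=\sum_iW_i$, where

$$W_i=r^{2i}G(x_i,e_i)+\sum_{j>i}r^{i+j}\Bigl[\langle u_{x_i}-u_{e_i},v_{e_j}\rangle+\langle u_{x_j},v_{e_i}-v_{x_i}\rangle\Bigr].$$

If $x_i=e_i$, then $W_i=0$. This cancellation is the purpose of the second sum in $Q$.

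If $x_i\ne e_i$, then (G1) and (G2) bound each bracket by $2|G(x_i,e_i)|/\sqrt\gamma$. Also $\sum_{j>i}r^{j-i}\le\sqrt\gamma/7$. The first term of $W_i$ therefore dominates, and

$$\tfrac12\gamma r^{2i}\le\operatorname{sign}(x_i-e_i)\,W_i\le\tfrac32r^{2i}. \tag{2}$$

In particular $|W|\le1$.

Put $\Delta_i=B^{-i}(x_i-e_i)$, $\rho=t-X(e)$ and $T_i=\Delta_iW_i$. By (2),

$$T_i\ge4\delta\,\mathbf 1(x_i\ne e_i). \tag{3}$$

Since $X-t=\sum_i\Delta_i-\rho$, we have

$$(X-t)W=\sum_i(\Delta_i-\rho)W_i+\sum_{i<j}(\Delta_jW_i+\Delta_iW_j).$$

Changing digit $i$ of $e$ to $x_i$ does not bring $X(e)$ closer to $t$. Thus $|\Delta_i-\rho|\ge|\rho|$, or equivalently $(\Delta_i-\rho)\Delta_i\ge\Delta_i^2/2$. Since $W_i$ has the sign of $\Delta_i$,

$$(\Delta_i-\rho)W_i\ge T_i/2. \tag{4}$$

For $i<j$, we use (2), the bound $|\Delta_j|\le MB^{-j}$, and the bound $|\Delta_i|\ge B^{-i}$ when $x_i\ne e_i$. They give

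$$\Delta_jW_i+\Delta_iW_j\ge-\Bigl(MB^{i-j}+\frac3\gamma r^{2(j-i)}\Bigr)T_i. \tag{5}$$

Both sides vanish when $x_i=e_i$. Summed over $j>i$, the coefficients in parentheses total at most $1/8+3/63<1/4$.

Each of (3), (4) and (5) has the form required by $(*)$, so each is preserved by $E$. Hence $E[(X-t)W]\ge\frac14\sum_iE[T_i]$, and (3) finishes the proof. ∎

### 5.3 The Hard Game

*Proof of Proposition 6.* Add at most $3b$ unused variables so that the number of variables is $bL$ with $L\ge3$. A string $x$ now encodes an assignment, with $b$ variables per digit.

Put $K=k+1$ and $\mu=s^{-c_*}$, where $c_*$ is a sufficiently large integer depending only on the gadget. Define the following members of $\mathcal F$:

$$F_0=1,\qquad F_l=1+\mu Y_l\quad(1\le l\le k),$$

$$D=\frac12\sum_{l=0}^kF_l-\mu Q,\qquad U=(1-\mu X)\sum_{l=0}^kF_l+\mu XD .$$

**Configurations.** A basis of $\mathcal F$ consists of the constant $1$ and the indicators $\chi$ that fix one, two or three digits to given nonzero values. Let $n-1$ be the number of these indicators, and consider the simplex

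$$Z=\Bigl\{z\ge0:\ \sum_\chi z_\chi\le2(n-1)\Bigr\}.$$

The configurations are the $n$ vertices of $Z$. A distribution $p$ corresponds to its mean $z\in Z$.

Let $E_z$ be the functional determined by $E_z[\chi]=z_\chi$ and $E_z[U]=K$. The coefficients of $U-K$ in the basis have total absolute value at most $\mu\,\mathrm{poly}(s)$, with a polynomial independent of $c_*$. So $E_z$ is well defined and affine in $z$, and $|E_z[1]-1|\le\mu\,\mathrm{poly}(s)$ throughout $Z$.

**Checks.** The *checks* are the following affine functions of $z$:

- the zero function;
- $-E_z[\mathbf 1(x_I=d_I)]$, for each set $I$ of three positions and each pattern $d_I$;
- $\frac12-\sum_iE_z[\mathbf 1(\text{digit }x_i\text{ makes a literal of the clause true})]$, for each clause.

Let $\nu=\nu(z)\ge0$ be the largest check. All checks are bounded by $\mathrm{poly}(s)$ on $Z$.

**Attackers and costs.** The types $0,\dots,k$ are equally likely. We specify costs as affine functions of $z$, to be evaluated at the vertices.

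- Type $l\ge1$ has a *fast* method with attack time $0$ and loss rate $\frac12E_z[(1-\mu X)F_l]$. It also has a *slow* method with attack time $\mu$ and loss rate $\frac12E_z[F_l]$.
- Type $0$ has one such pair for each check, built from $F_0$, with $\mu/2$ times the check added to both loss rates.
- Migration into a configuration costs $\mu E_z[D]/(2K)$.

For large $c_*$, all loss rates lie in $[1/4,1]$ and all migration costs lie in $(0,\mu/2]$.

Put $t=1/\tau$ and $\Gamma(z,t)=2K\,c(i,p,\tau)/\tau$. A slow method is active for a fraction $1-\mu t\ge1/2$ of the period. Therefore

$$\begin{aligned}
\Gamma(z,t)&\ge\sum_l\max\bigl\{E_z[(1-\mu X)F_l],\,(1-\mu t)E_z[F_l]\bigr\}+\mu tE_z[D]+\frac{\mu\nu}2\\
&=K+\mu\max_{y\in[0,1]^K}E_z\Bigl[(X-t)\Bigl(\sum_ly_lF_l-D\Bigr)\Bigr]+\frac{\mu\nu}2 .
\end{aligned}\tag{6}$$

The second line uses $E_z[U]=K$. The inequality is an equality when $\nu=0$.

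**Satisfiable formulas.** Let $x$ be a satisfying assignment. The functional $F\mapsto KF(x)/U(x)$ equals $E_z$ for some $z\in Z$, because $K/U(x)\in[1/2,2]$. For this $z$ we have $\nu=0$. At $t=X(x)$, equation (6) gives $\Gamma=K$. Hence $\lambda^*\le1/2$.

**Unsatisfiable formulas.** Fix any $z$ and $t$, and take $e,V,W$ from Lemma 8. Choose

$$y_l=\tfrac12+V_l\quad(l\ge1),\qquad y_0=\tfrac12-\sum_{l\ge1}V_l-\mu\bigl(Q(e)+\langle Y(e),V\rangle\bigr).$$

These numbers lie in $[0,1]$, since $\|V\|_1\le1/7$ and $Q,Y$ are bounded by constants. They satisfy $\sum_ly_lF_l-D=\mu W$.

Let $E_{\rm unif}$ be expectation over a uniformly random string. By the second family of checks, $E'=E_z+M^3\nu E_{\rm unif}$ is locally nonnegative.

The assignment $e$ falsifies some clause, and a digit $x_i$ can satisfy that clause only if $x_i\ne e_i$. The check for this clause thus gives $\sum_iE'[\mathbf 1(x_i\ne e_i)]\ge\frac12-\nu$. Apply Lemma 8 to $E'$ and use $|(X-t)W|\le1$:

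$$E_z[(X-t)W]\ge\delta\bigl(\tfrac12-\nu\bigr)-M^3\nu .$$

Substituting in (6) gives

$$\Gamma(z,t)\ge K+\frac{\mu^2\delta}2+\mu\nu\Bigl(\frac12-\mu(M^3+1)\Bigr)\ge K+\frac{\mu^2\delta}2 .$$

So $\lambda^*\ge1/2+g$ with $g=\mu^2\delta/(4K)$. Finally, $B/r^2\le2^{12}M/\gamma$, which gives $g\ge2^{-N/\alpha}/\mathrm{poly}(s)$. ∎

### 5.4 Three Gadgets

*Proof of Lemma 7.* We use the following normalization. Suppose that $\gamma'\le\operatorname{sign}(d-e)G(d,e)\le A$, and that the left sides of (G2) are at most $A|G(d,e)|$. Dividing all $u_d$ and $w_d$ by $A$ then gives a gadget of margin $\gamma'/A$.

**Dimension $0$.** Take $w_d=d/M$.

**Dimension $1$.** Let $H=b/2$. For $x\in[0,1]$ and $1\le j\le H$, put $a_j(x)=2^{-j}\sin(4^jx)$ and $c_j(x)=2^{-j}\cos(4^jx)$. Define

$$u=\sum_ja_j,\qquad v=\sum_jc_j,\qquad w(x)=\Bigl(145+\frac H2\Bigr)x-\int_0^xv\,du .$$

We sample these functions at the points $d/M$. For distinct sample points $x,y$ and $\Delta=x-y$,

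$$G=\Bigl(145+\frac H2\Bigr)\Delta-\sum_{i,j}I_{ij},\qquad I_{ij}=\int_y^x\bigl(c_j-c_j(y)\bigr)\,da_i .$$

Choose $h\in\{1,\dots,H\}$ with $4^{-h}\le|\Delta|<4^{1-h}$. Put $o_j=2^{-h-|j-h|}$, so that $\sum_jo_j\le3\sqrt{|\Delta|}$. Between $y$ and $x$, the functions $a_j$ and $c_j$ have total variation at most $4o_j$ if $j\le h$. They have oscillation at most $2o_j$ if $j>h$.

If $i\le h$, it follows that $|I_{ij}|\le16o_io_j$. The same bound holds if $j\le h$, because integration by parts gives $I_{ij}=\int_y^x(a_i(x)-a_i)\,dc_j$.

If $i,j>h$, write

$$I_{ij}=2^{i-j}\int_y^x\cos(4^i\zeta)\cos(4^j\zeta)\,d\zeta-c_j(y)\bigl(a_i(x)-a_i(y)\bigr).$$

The integral is within $3\cdot4^{-i}$ of $\Delta/2$ when $i=j$, and within $3\cdot4^{-i}$ of $0$ otherwise. So $I_{ij}$ is within $5o_io_j$ of $\Delta/2$ or $0$, respectively.

Altogether, $\sum_{i,j}I_{ij}$ is within $144|\Delta|$ of $(H-h)\Delta/2$. Hence

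$$1+\frac h2\le\frac G\Delta\le289+\frac h2 .$$

It follows that $G$ has the sign of $\Delta$ and that $H/(2M)<|G|<300$.

Also $|u|,|v|\le1$, and the squared increments of $u$ and $v$ are at most $(4\sum_jo_j)^2\le144|G|$. With $A=300$, all the required inequalities are strict, so they survive rounding to nearby rationals. The resulting margin is $H/(600M)=b\,2^{-b}/1200$.

**Dimension $O(b^3)$.** Write digits in binary with $b$ bits, and index coordinates by the nonempty binary strings of length at most $b$. Let $\tilde u_d$ be the indicator of the prefixes of $d$.

To define $\tilde v_e$, take each prefix of $e$ and flip its last bit. Put $+1$ at the resulting string if it ends in $1$, and $-1$ if it ends in $0$. All other entries are zero. These vectors have norm $\sqrt b$, and $\langle\tilde u_d,\tilde v_e\rangle=\operatorname{sign}(d-e)$.

By the Johnson–Lindenstrauss lemma [17], any $P$ vectors can be mapped to dimension $O(\eta^{-2}\log P)$ so that each inner product changes by at most $\eta$ times the product of the two norms. Take $\eta=1/(5b)$ and round to rationals. This gives vectors $u_d,v_e$ of dimension $O(b^3)$ with

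$$|\langle u_d,v_e\rangle-\operatorname{sign}(d-e)|\le1/4.$$

With $w=0$, we get $\operatorname{sign}(d-e)G(d,e)\in[1/2,3/2]$ for $d\ne e$. The left sides of (G2) are at most $25/4$. Normalize with $A=16$. ∎

### 5.5 General-Sum Games

The zero-sum assumption in Theorem 1 cannot be dropped unless P = NP.

**Corollary 9.** *For general-sum games with one attacker type, equal migration costs and configuration-dependent attack times, it is NP-hard to distinguish $\lambda^*\le2^{-n}$ from $\lambda^*\ge1/2$.*

*Proof.* Take the one-type game with deterministic attack times from part 4 of Theorem 4, for any fixed gadget. Keep its rewards, but let each of its methods cost the defender $1$ per unit time. Add a harmless method with reward rate $\lambda_0=1/2+g/2$ and attack time $\mu/\lambda_0$ on every configuration. Set every migration cost to $2^{-n}$.

The harmless method earns $\lambda_0\tau-\mu$. It is the unique best response when the old cost rate is below $\lambda_0$, and it is not a best response when that rate is above $\lambda_0$. A satisfiable formula therefore gives $\lambda^*\le2^{-n}$. For an unsatisfiable formula, every period costs at least $\tau-8\mu\ge\tau/2$. ∎

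These general-sum games can violate the continuity assumption of [1]. The zero-sum games of Theorem 4 satisfy both assumptions of that paper.

## 6 Conclusions

For zero-sum games with general attack times, the grid search of [1] has the optimal exponent under SETH. When attack times depend only on the method, the attackers' optimal strategies let the defender skip most of the grid. Under SETH, the saving is a full square root only for one type, and it shrinks polynomially as types are added.

We have not determined $\alpha_K$ exactly for $K\ge2$. Our bounds place $1-\alpha_K$ between $1/(K+1)$ and $O(K^{-1/3})$, and the excess over $1/2$ that we prove for two types is very small. Our hard games also let a method's loss rate vary across configurations. It remains open whether the same lower bounds hold when each method has a single impact score, as in the experiments of [1].
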